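# Set-valued strong stationary duals by conditioning

Claude

*Autonomous unpublished manuscript*

**Abstract**

For an ergodic Markov chain on a finite state space, we give a short proof that the perfect rejection samplers of Fill and of Fill, Machida, Murdoch, and Rosenthal accept exactly when a set-valued dual chain has been absorbed. In a stationary run, the sets up to time $i$ are independent of the chain from time $i$ on, and the actual algorithm is this run conditioned on one event. This yields a strong stationary dual for every coalescing transition rule and for the greedy construction. For Fill's monotone algorithm with any upward kernel, the sets have the law and the link of the greedy strong stationary dual. A three-state example shows that in this last case they can depend on the future of the chain, which corrects the original statement.

## 1 Introduction

### 1.1 Linked duals

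Strong stationary duality is due to Diaconis and Fill [1]. The source paper [S] uses its set-valued form to explain the samplers of Fill [2] and of Fill, Machida, Murdoch, and Rosenthal [3]. That explanation is the main result of [S], where it occupies Section 4.2 and Proposition 5.6, and we restate it as Theorem 1.5. The definitions and algorithms of this section are those of [S].

Except in Section 5, $P$ is an irreducible and aperiodic transition matrix on a finite set $S$. Its stationary distribution is $\pi$, and its time reversal is $\tilde P(x,y):=\pi(y)P(y,x)/\pi(x)$. We write $\tilde P(x,A):=\sum_{y\in A}\tilde P(x,y)$. The *link* is
$$\Lambda(A,x):=\pi(x)\mathbf 1_A(x)/\pi(A),\qquad \emptyset\ne A\subseteq S,$$
so that $\Lambda(S,\cdot)=\pi$.

**Definition 1.1.** Let $(X^*,X)$ be a bivariate Markov chain in which $X_i\in S$ and $X^*_i$ is a nonempty subset of $S$. We call $X^*$ a *$\Lambda$-linked dual* of $X$ if

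- (a) each of $X^*$ and $X$ is a Markov chain;
- (b) for every $i$, $X_i^*$ is conditionally independent of $X$ given $X_0,\dots,X_i$;
- (c) for every $i$, the law of $X_i$ given $X_0^*,\dots,X_i^*$ is $\Lambda(X_i^*,\cdot)$.

It is a *strong stationary dual* if, in addition, it is almost surely absorbed at $S$.

### 1.2 Dual generating kernels and rejection sampling

Let $\hat S$ be a collection of subsets of $S$ that includes $\emptyset$ and $S$. A *dual generating kernel* consists of probability mass functions $q(\cdot\mid A,x,x')$ on $\hat S$, given for $A\in\hat S$ and $\tilde P(x,x')>0$, such that
$$q(B\mid A,x,x')>0\ \Longrightarrow\ \mathbf 1_B(x)=\mathbf 1_A(x'),\tag{1.1}$$
$$\hat P(A,B):=\sum_{x'}\tilde P(x,x')\,q(B\mid A,x,x')\quad\text{is the same for all }x.\tag{1.2}$$
We call $\hat P$ *absorbing* if all its recurrent states are absorbing. For nonempty $A$ and $B$ put
$$P^*(A,B):=\hat P(A,B)\,\pi(B)/\pi(A).\tag{1.3}$$

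**Algorithm 1.2** ([S], Algorithm 4.5). Choose a nonempty $X_0^*\in\hat S$, possibly at random.

*Step 1.* Draw $X_0$ from $\Lambda(X_0^*,\cdot)$, and run $P$ to obtain $X_1,X_2,\dots$.

*Step 2.* For $i=1,2,\dots$, draw $X_i^*$ from $q(\cdot\mid X_{i-1}^*,X_i,X_{i-1})$.

Two kernels are of particular interest; we check (1.1)–(1.2) for them in Section 3.2. For the first, let
$$G(A,u):=\{z\in S:\tilde P(z,A)>u\}.$$
The *greedy kernel* is the law of $G(A,U)$, where $U$ is uniform on $[0,\tilde P(x,A))$ if $x'\in A$, and on $[\tilde P(x,A),1)$ otherwise.

For the second, let $\xi$ be a *transition rule* for $\tilde P$, that is, a random map $S\to S$ with $\xi(x)\sim\tilde P(x,\cdot)$ for each $x$. Its kernel is the law of $\xi^{-1}(A)$ given $\xi(x)=x'$. The rule is *coalescing* if some finite composition of independent copies of $\xi$ is constant with positive probability. With this kernel, Algorithm 1.2 becomes the sampler of [3].

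**Algorithm 1.3** ([S], Algorithms 1.4 and 1.5). Fix $n$ and $x_0$, and put $X_0^*=\{x_0\}$.

*Step 1.* Run $P$ for $n$ steps from $X_0=x_0$.

*Step 2.* Independently for $i=1,\dots,n$, draw $\xi_i$ from the law of $\xi$ given $\xi(X_i)=X_{i-1}$. Put $X_i^*=\xi_i^{-1}(X_{i-1}^*)$.

*Step 3.* Accept $X_n$ if $X_n^*=S$, or equivalently if $\xi_1\circ\cdots\circ\xi_n\equiv x_0$.

### 1.3 The monotone sampler

Let $S$ be partially ordered, with least element $\hat0$ and greatest element $\hat1$. An *upward kernel* consists of probability mass functions $k(\cdot\mid y,x,x')$, given for $x\le y$ and supported on $\{y':y'\ge x'\}$, such that
$$\sum_{x'}\tilde P(x,x')\,k(y'\mid y,x,x')=\tilde P(y,y').\tag{1.4}$$
No monotone transition rule is assumed. Steps 1 and 2 below are Fill's sampler, and Step 3 attaches sets to it.

**Algorithm 1.4** ([S], Algorithms 1.6 and 5.5). Fix $n$.

*Step 1.* Run $P$ for $n$ steps from $X_0=\hat0$.

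*Step 2.* Put $Y_n=\hat1$. For $i=n,\dots,1$, draw $Y_{i-1}$ from $k(\cdot\mid Y_i,X_i,X_{i-1})$. Accept $X_n$ if $Y_0=\hat0$.

*Step 3.* Put $X_0^*=\{\hat0\}$. For $i=1,\dots,n$, write $A=X_{i-1}^*$ and put $X_i^*=G(A,U_i)$, where $U_i$ is drawn uniformly from
$$[0,\tilde P(Y_i,A))\ \text{ if }Y_{i-1}\in A,\qquad[\tilde P(Y_i,A),\tilde P(X_i,A))\ \text{ if }Y_{i-1}\notin A.$$

### 1.4 The main theorem and earlier work

**Theorem 1.5.** *Let $P$ be irreducible and aperiodic on a finite set $S$.*

*(a) For every dual generating kernel, Algorithm 1.2 produces a $\Lambda$-linked dual of $X$ with transition matrix $P^*$. If $\hat P$ is absorbing, it is a strong stationary dual.*

*(b) The greedy kernel always gives a strong stationary dual. Algorithm 1.3, continued indefinitely, gives one if and only if $\xi$ is coalescing.*

*(c) In the setting of Section 1.3, for every upward kernel, Algorithm 1.4 has the following properties.*

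- *(i) Given $X_{i-1}^*$ and $X_i$, the variable $U_i$ is uniform on $[0,\tilde P(X_i,X_{i-1}^*))$.*
- *(ii) For each $i\le n$, the vector $(X_0^*,\dots,X_i^*,X_i,\dots,X_n)$ has the same law as for the greedy strong stationary dual started at $\{\hat0\}$. In particular, $X^*$ follows the greedy matrix $P^*$, and Definition 1.1(a) and (c) hold up to time $n$.*
- *(iii) The events $\{Y_i\in X_i^*\}$, $0\le i\le n$, coincide, and acceptance is the event $\{X_n^*=S\}$.*

Since $\Lambda(S,\cdot)=\pi$, it follows that a value accepted by either sampler has law $\pi$.

One qualification is needed. Proposition 5.6(b) of [S] calls the sets of Algorithm 1.4 a strong stationary dual. Read literally, this also asserts Definition 1.1(b) and the Markov property of the pair $(X^*,X)$. Both can fail, as Example 4.1 shows. Theorem 1.5(c) gives every other part of that proposition.

Several ingredients of our argument are known. Fill [2, Section 9] connected his sampler with strong stationary duality. The greedy dual and its coupling with $X$ come from [1], and the sets $G(A,U)$ are the evolving sets of Morris and Peres [7]. Viewing a sampler as a conditioned stationary run is the idea behind the correctness proof in [3, Section 2]; for a transition rule, our Lemma 2.1 reduces to the independence used there. Miclo [6] builds set-valued duals from random mappings. The closest argument is that of Machida [5, Proposition 3.5], who uses time reversal and analogues of (2.1)–(2.2) for diffusions. He also assumes that the pair $(X^*,X)$ is Markov, and then iterates an intertwining identity.

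Our simplification is to drop that assumption and to let the reversed chain carry an extra coordinate. One summation and one conditioning then cover all three algorithms. In [S], the link property passes through a characterization of linked chains, a harmonic function, a duality theorem and a verification of the bivariate kernel (Proposition 3.1, Lemma 3.3, Theorem 3.4, Corollary 4.3, Proposition 4.4). Fill's sampler then requires a further induction with Bayes' formula. We use none of these steps and no outside result on duality.

Section 2 contains the common argument, and Sections 3 and 4 check its two hypotheses. For completeness, Section 5 proves the algebraic Theorem 3.4 of [S].

## 2 Duality by conditioning

### 2.1 The stationary run

Fix $n$, a collection $\hat S$ of subsets of $S$, and a nonempty $A_0\in\hat S$. Under a probability measure $\mathbb P$, let $X_0,\dots,X_n$ be the *stationary* chain $P$. Let $W_i$ be either $X_i$ or a pair $(X_i,Y_i)\in S\times S$. Suppose that $W_n,W_{n-1},\dots,W_0$, in this order, is a Markov chain with transition matrix $M$.

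Starting from $X_0^*=A_0$, generate sets forward in time. Given the whole path $W$ and $U_1,\dots,U_{i-1}$, draw $U_i$ from a density $r(\cdot\mid X_{i-1}^*,W_i,W_{i-1})$, and put $X_i^*=\varphi(X_{i-1}^*,U_i)$. Here $\varphi$ is a fixed map into $\hat S$, and densities refer to counting measure or to Lebesgue measure. We make two assumptions:
$$\mu(u\mid A):=\sum_{w'}M(w,w')\,r(u\mid A,w,w')\quad\text{is the same for all }w;\tag{2.1}$$
$$X_i\in X_i^*\iff X_{i-1}\in X_{i-1}^*\qquad\text{almost surely, for }1\le i\le n.\tag{2.2}$$
Let $\hat P(A,\cdot)$ be the law of $\varphi(A,U)$ when $U$ has density $\mu(\cdot\mid A)$, and define $P^*$ by (1.3).

**Lemma 2.1.** *Assume (2.1), and let $0\le i\le n$. Then $(U_1,\dots,U_i)$ is independent of $(W_i,\dots,W_n)$ and has density $\prod_{j=1}^i\mu(u_j\mid A_{j-1})$, where $A_j:=\varphi(A_{j-1},u_j)$. In particular, under $\mathbb P$ the sets form a Markov chain with matrix $\hat P$.*

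*Proof.* The joint density of $W_0,\dots,W_n,U_1,\dots,U_i$ is
$$\mathbb P(W_i=w_i,\dots,W_n=w_n)\prod_{j=1}^iM(w_j,w_{j-1})\,r(u_j\mid A_{j-1},w_j,w_{j-1}).$$
The variable $w_0$ occurs only in the factor $j=1$. By (2.1), summing it out leaves $\mu(u_1\mid A_0)$, which is free of $w_1$. Now $w_1$ occurs only in the factor $j=2$, and so on. After $w_0,\dots,w_{i-1}$ are summed out in turn, the product has become $\prod_{j=1}^i\mu(u_j\mid A_{j-1})$. □

### 2.2 The conditioned run

Let $E:=\{X_0\in A_0\}$ and $\mathbb P^*:=\mathbb P(\cdot\mid E)$. Under $\mathbb P^*$ the chain $X$ starts from $\Lambda(A_0,\cdot)$ and still has matrix $P$. The conditional law of all other variables given $X$ is unchanged. In each application, therefore, $\mathbb P^*$ is the law of the algorithm.

**Proposition 2.2.** *Assume (2.1)–(2.2). Under $\mathbb P^*$ the sets are nonempty, and for $0\le i\le n$ and nonempty $A_1,\dots,A_i\in\hat S$,*
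$$\begin{aligned}&\mathbb P^*(X_1^*=A_1,\dots,X_i^*=A_i,\ X_i=x_i,\dots,X_n=x_n)\\&\qquad=\prod_{j=1}^iP^*(A_{j-1},A_j)\cdot\Lambda(A_i,x_i)\cdot\prod_{j=i+1}^nP(x_{j-1},x_j).\end{aligned}\tag{2.3}$$
*Hence $X^*$ is a Markov chain with matrix $P^*$, and Definition 1.1(c) holds up to time $n$.*

*Proof.* By (2.2), $E=\{X_i\in X_i^*\}$ for every $i$, so the sets are nonempty on $E$. Since $\mathbb P(E)=\pi(A_0)$, Lemma 2.1 shows that the left side of (2.3) equals
$$\frac{\mathbf 1_{A_i}(x_i)}{\pi(A_0)}\cdot\prod_{j=1}^i\hat P(A_{j-1},A_j)\cdot\pi(x_i)\prod_{j=i+1}^nP(x_{j-1},x_j).$$
This is the right side, because the ratios $\pi(A_j)/\pi(A_{j-1})$ telescope. Summing (2.3) over $x_i,\dots,x_n$ gives the law of the sets. Summing only over $x_{i+1},\dots,x_n$ then gives Definition 1.1(c). □

## 3 Strong stationary duals from generating kernels

### 3.1 Arbitrary kernels

*Proof of Theorem 1.5(a).* By construction, $(X^*,X)$ is a Markov chain that moves from $(A,x)$ to $(B,y)$ with probability $P(x,y)\,q(B\mid A,y,x)$. Definition 1.1(b) holds because $X_i^*$ is generated without looking at $X$ beyond time $i$.

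For the remaining claims we may condition on $X_0^*=A_0$. In Section 2 take
$$W=X,\qquad M=\tilde P,\qquad r=q,\qquad\varphi(A,B)=B.$$
Then (2.1) is (1.2), and (2.2) follows from (1.1). Since $n$ is arbitrary, Proposition 2.2 shows that $X^*$ is a $\Lambda$-linked dual with matrix $P^*$.

Next, (1.1)–(1.2) give $\sum_{B\ni x}\hat P(A,B)=\tilde P(x,A)$. Thus $A$ is an absorbing state of $\hat P$ exactly when $\tilde P(\cdot,A)=\mathbf 1_A$, which by irreducibility means $A\in\{\emptyset,S\}$. In particular $P^*(S,S)=1$. If $\hat P$ is absorbing, then
$$\mathbb P^*(X_n^*\ne S)\le\frac{\mathbb P(X_n^*\notin\{\emptyset,S\})}{\pi(A_0)}\longrightarrow0\qquad(n\to\infty),$$
because the sets are nonempty on $E$ and follow $\hat P$ under $\mathbb P$. □

### 3.2 The greedy kernel and transition rules

*Proof of Theorem 1.5(b).* Let $\hat S$ consist of all subsets of $S$.

For the greedy kernel, let $x'\sim\tilde P(x,\cdot)$. Each of the two intervals is selected with probability equal to its length. Hence $U$ is uniform on $[0,1)$ whatever $x$ is, which gives (1.2). Also, $x\in G(A,U)$ exactly when $U$ lies in the first interval, which gives (1.1).

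Let $\varepsilon$ be the least positive entry of $\tilde P$, and choose $m$ such that every entry of $\tilde P^m$ is positive. For $u<\varepsilon$ we have $G(A,u)=\{z:\tilde P(z,A)>0\}$. So $m$ consecutive values below $\varepsilon$, which have probability $\varepsilon^m$, take any nonempty $A$ to $\{z:\tilde P^m(z,A)>0\}=S$. Thus $\hat P$ is absorbing, and part (a) applies.

For a transition rule, $x\in\xi^{-1}(A)$ means $\xi(x)\in A$, which gives (1.1). Averaging over $\xi(x)$ gives (1.2), with $\hat P(A,\cdot)$ the law of $\xi^{-1}(A)$. The preimage of any set under a constant map is $\emptyset$ or $S$. Hence $\hat P$ is absorbing when $\xi$ is coalescing, and part (a) applies. Conversely, if $X_n^*=S$ can occur in Algorithm 1.3, then some $n$ maps, each taken by $\xi$ with positive probability, have a constant composition. So $\xi$ is coalescing. □

## 4 The case of an upward kernel

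### 4.1 Coupling with Fill's sampler

*Proof of Theorem 1.5(c).* Let $X$ be stationary, and generate $Y$ by Step 2 of Algorithm 1.4. The pairs $W_i=(X_i,Y_i)$ have joint mass function
$$\pi(x_n)\,\mathbf 1\{y_n=\hat1\}\prod_{i=1}^n\tilde P(x_i,x_{i-1})\,k(y_{i-1}\mid y_i,x_i,x_{i-1}).$$
Read backward, they therefore form a Markov chain on $\{(x,y):x\le y\}$. By (1.4), one step from $(x,y)$ leads to a pair $x'\le y'$ with marginal laws $\tilde P(x,\cdot)$ and $\tilde P(y,\cdot)$.

Let $\hat S$ be the collection of down-sets, that is, the sets $A$ for which $z\le z'\in A$ implies $z\in A$. For $A\in\hat S$ such a step has three possible outcomes, and we assign an interval to each.

| Outcome | Probability | Interval |
|---|---|---|
| $x'\in A,\ y'\in A$ | $\tilde P(y,A)$ | $[0,\tilde P(y,A))$ |
| $x'\in A,\ y'\notin A$ | $\tilde P(x,A)-\tilde P(y,A)$ | $[\tilde P(y,A),\tilde P(x,A))$ |
| $x'\notin A,\ y'\notin A$ | $1-\tilde P(x,A)$ | $[\tilde P(x,A),1)$ |

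The middle row shows that $\tilde P(\cdot,A)$ is decreasing, so $G(A,u)$ is again a down-set.

In Section 2 take $A_0=\{\hat0\}$ and $\varphi=G$, and let $r$ be the uniform density on the interval of the observed outcome. The intervals partition $[0,1)$, and each is selected with probability equal to its length. Thus an empty interval is never selected, and (2.1) holds with $\mu$ uniform on $[0,1)$. Since $z\in G(A,U)$ means $U<\tilde P(z,A)$, the table also shows that
$$x\in G(A,U)\iff x'\in A,\qquad y\in G(A,U)\iff y'\in A.\tag{4.1}$$
The first equivalence is (2.2). On $E=\{X_0=\hat0\}$ the third outcome consequently never occurs, so $\mathbb P^*$ is the law of Algorithm 1.4.

(i) By Lemma 2.1, under $\mathbb P$ the variable $U_i$ is uniform on $[0,1)$ and independent of $(X_{i-1}^*,X_i)$. The event on which we condition is $E=\{X_i\in X_i^*\}=\{U_i<\tilde P(X_i,X_{i-1}^*)\}$.

(ii) Since $\mu$ is uniform, $\hat P$ is the greedy matrix on down-sets. Both laws in question are then given by (2.3).

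(iii) By the second equivalence in (4.1), the events $\{Y_i\in X_i^*\}$ coincide. For $i=0$ this event is $\{Y_0=\hat0\}$. For $i=n$ it is $\{\hat1\in X_n^*\}$, and the only down-set containing $\hat1$ is $S$. □

### 4.2 Dependence on the future

The next example shows that Algorithm 1.4 need not satisfy the two remaining requirements of Definition 1.1. It uses the random walk of [3, Section 4].

*Example 4.1.* Let $S=\{0,1,2\}$ with its usual order. Let $\xi$ send $(0,1,2)$ to $(0,0,1)$ or to $(1,2,2)$, each with probability $1/2$. The resulting matrix is symmetric, so $P=\tilde P$. A step from $x$ to $x'$ determines which map was used. Applying that map to $y$ defines an upward kernel.

Run Algorithm 1.4 with $n=4$. We always have $U_1<1/2$, and hence $X_1^*=\{0,1\}$. Since $\tilde P(\cdot,\{0,1\})=(1,\tfrac12,\tfrac12)$, we have $X_2^*=S$ exactly when $U_2<1/2$. Consider the following paths, each of probability $1/16$.

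| $(X_0,\dots,X_4)$ | $(Y_1,Y_2)$ | Interval for $U_2$ | Conditional probability of $X_2^*=S$ |
|---|---|---|---|
| $(0,0,0,1,0)$ | $(0,1)$ | $[0,\frac12)$ | $1$ |
| $(0,0,0,1,2)$ | $(0,0)$ | $[0,1)$ | $\frac12$ |
| $(0,1,0,1,0)$ | $(2,1)$ | $[\frac12,1)$ | $0$ |
| $(0,1,0,1,2)$ | $(1,0)$ | $[0,1)$ | $\frac12$ |

The first two paths agree up to time 2, so Definition 1.1(b) fails for $i=2$. Moreover, given $(X_2^*,X_2)=(S,0)$, the continuation $(X_3,X_4)=(1,0)$ is possible when $X_1=0$ and impossible when $X_1=1$. So $(X^*,X)$ is not a Markov chain. □

## 5 Intertwining from Liggett duality

Theorem 3.4 of [S] allows a general duality function and countable state spaces. It was not needed above. The following computation is essentially that of Huillet and Martínez [4, Theorem 2], which extends [1, Theorem 5.5], and we claim no novelty for it.

**Theorem 5.1.** *Let $P$ and $\hat P$ be transition matrices on countable sets $S$ and $\hat S$. Let $\nu$ be a strictly positive invariant measure for $P$, and put $\tilde P(x,y):=\nu(y)P(y,x)/\nu(x)$. Let $\Gamma$ be a nonnegative matrix on $\hat S\times S$ with $\Gamma\tilde P^{T}=\hat P\Gamma$. Assume that $h(a):=\sum_x\Gamma(a,x)\nu(x)$ is finite, as the definition of the link requires, and let $S^*:=\{a:h(a)>0\}$. Then*

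- *(a) $\hat Ph=h$;*
- *(b) $\Lambda(a,x):=\Gamma(a,x)\nu(x)/h(a)$ is a stochastic matrix from $S^*$ to $S$;*
- *(c) $P^*(a,b):=\hat P(a,b)h(b)/h(a)$ is a transition matrix on $S^*$, and $\Lambda P=P^*\Lambda$.*

*Proof.* The matrix $K(a,x):=\Gamma(a,x)\nu(x)$ has row sums $h$, which gives (b). Multiplying column $x$ of the duality relation by $\nu(x)$ gives $KP=\hat PK$. Taking row sums yields (a), so $P^*$ is stochastic. The rows of $K$ outside $S^*$ vanish. Hence dividing row $a\in S^*$ of $KP=\hat PK$ by $h(a)$ yields $\Lambda P=P^*\Lambda$. □
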